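\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}
\newtheorem{Rmk}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\fm{\mathfrak{m}}
\def\sa{\mathsf{a}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Val}{\mathsf{Value}}
\renewcommand{\d}{\mathrm{d}}

\title{A Sharp Threshold for the Curse of Dimensionality\\ in Dynamic Stochastic Games}
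\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the cost of computing Markov perfect equilibria in continuous-time, general-sum games where each of $N$ heterogeneous agents controls the jump rates of its own state. Let $\rho$ be the discount rate, $\mu$ the convexity of the control cost, and $\sigma$ a bound on the total influence of the rivals on an agent's profit. If $8\sigma\le\mu\rho^2$, the equilibrium is unique, and a simulation algorithm finds it at any given state to accuracy $\eps$ with $\exp(O(\log^2(1/\eps)))$ profit evaluations, independently of $N$. If $8\sigma>\mu\rho^2$, constant accuracy requires $2^{N^c}$ evaluations for some $c>0$ and is NP-hard, even for games with a unique equilibrium. With a finite horizon, the same transition occurs at an explicit critical time.
\end{abstract}

\section{Introduction}

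We consider a continuous-time stochastic game of the kind used to model industry dynamics. Each of $N$ agents pays to control the jump rates of its own finite state and earns a profit that depends on the states of all agents. The agents may all be different. A Markov perfect equilibrium (MPE) is then a table with exponentially many entries, and we ask for the cost of one entry: the equilibrium actions and values at a given joint state. We prove that this cost has a sharp transition, and we locate it.

The curse of dimensionality has been a central obstacle in these models since Ericson and Pakes \cite{EP}. Pakes and McGuire \cite{PM} proposed a simulation algorithm that concentrates on recurrent states, without a guarantee on its running time. Doraszelski and Judd \cite{DJ} showed that continuous time removes the exponential cost of taking expectations over successor states, but their algorithm still sweeps the state space. Oblivious equilibria \cite{WBV} and mean-field approximations \cite{GMS,CH} replace the game by a simpler one, which is justified when rivals are individually negligible. For symmetric games, H\"ofer \emph{et al.}~\cite{HLSY} prove that Picard iterations converge, with constants that depend on $N$. Neural-network methods such as \cite{HH} treat many heterogeneous agents numerically. To our knowledge, it has remained open when the equilibrium of the game itself can be approximated in time polynomial in the number of agents.

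Our starting point is the recent work of H\"ofer and Soner \cite{HS} on bandit learning, which builds on \cite{HSY}. When time steps are short, strong monotonicity of the running rewards makes the one-step equilibrium a Lipschitz function of the continuation values. Value errors then bound policy errors, policy errors bound value errors, and the loop closes if its gain is small. They combine this with simultaneous private perturbations \cite{Spall}, so that every agent learns from its own payoff. Their model allows more general interactions than ours, and they do not study the dependence on $N$. Their algorithm stores an entry for each joint state, and in our model their contraction condition needs a discount rate of order at least $\sqrt N$.

We apply the same loop to a different quantity, the effect of one agent's state on another agent's value. It closes in a scalar Riccati equation that does not contain $N$. While the solution is finite, all agents can perturb their states simultaneously and estimate their values from common simulations. Our main finding is that this gain condition is exact: beyond the blow-up time of the Riccati equation, the problem is intractable.

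The recursive form of our algorithm comes from the sparse sampling of Kearns, Mansour, and Ng \cite{KMN}; see also the nested Picard schemes for semilinear equations in \cite{HJKNW}. Kearns, Mansour, and Singh \cite{KMS} extended sparse sampling to general-sum games. Their cost is independent of the number of states, but they enumerate joint actions and their cost is exponential in the number of periods. Qu, Wierman, and Li \cite{QWL} give scalable guarantees for cooperative agents using local policies on a sparse network. We need neither sparsity nor symmetry, and our strategies depend on the whole joint state. Our a priori estimate uses the oscillation seminorm familiar from interacting particle systems \cite{Lig}. Estimates for Nash systems that are uniform in $N$ were proved by Gomes, Mohr, and Souza \cite{GMS} for symmetric games on short horizons, and by Cirant and Redaelli \cite{CR} for linear-quadratic network games, where the same quadratic coupling appears; see also \cite{LS}.

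On the negative side, approximate equilibria of static $N$-player games require exponentially many payoff queries \cite{Rub}, and this carries over to discrete-time Markov games \cite{SMB}. Stationary equilibria are PPAD-hard already for two agents and an explicit state space \cite{DGZ}; see also \cite{JMS}. These results encode hard fixed-point problems. In our examples the one-step games are trivial, the equilibrium is unique, and hardness begins where the algorithmic guarantee ends. The difficulty comes from anticipation: above the threshold, a population can turn an exponentially unlikely future event into a present action of order one. The mechanism is akin to the contagion argument of Frankel and Pauzner \cite{FP}. The form of the result resembles the computational transition of the hard-core model \cite{Wei,Sly}.

\subsection{Dynamic game and the Nash system}
\label{ss:problem}

Agent $i\in[N]:=\{1,\ldots,N\}$ has a state in a finite set $\cS$ and a nonempty compact convex action set $\cU^i\subset\R^d$. The joint state $X_t$ lies in $\cX:=\cS^N$. Under the action $u$, the state of agent $i$ jumps from $z$ to $y\ne z$ at the rate
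$$
q^i(y\mid z,u)=q^i_0(y\mid z)+B^i(y\mid z)\cdot u\ge0,
$$
and no two agents jump at once. The horizon is $T\in(0,\infty]$ and the discount rate is $\rho\ge0$, with $\rho>0$ if $T=\infty$. Given measurable feedbacks $\alpha^j:[0,T)\times\cX\to\cU^j$, agent $i$ receives
$$
J^i(t,x;\alpha):=\E_{t,x}^\alpha\int_t^Te^{-\rho(s-t)}\big[f^i(X_s)-c^i(X^i_s,\alpha^i(s,X_s))\big]\,\d s,
$$
where $f^i$ is its profit and $c^i$ its control cost. A profile is an MPE if each $\alpha^i$ maximizes $J^i$ from every $(t,x)$, given the other feedbacks. We identify feedbacks that agree for almost every $t$.

For $w:\cS\to\R$, set
$$
\cL^i_uw(z):=\sum_{y\ne z}q^i(y\mid z,u)\,(w(y)-w(z)),\qquad
H^i(z,w):=\max_{u\in\cU^i}\{\cL^i_uw(z)-c^i(z,u)\}.
$$
Under our assumptions the maximizer is unique, and we denote it by $\sa^i(z,w)$. On functions of $x\in\cX$, the operator $\cL^i_u$ acts in the $i$-th coordinate. For $V:\cX\to\R^N$, put $\alpha^j[V](x):=\sa^j(x^j,V^j(\cdot,x^{-j}))$ and
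$$
\cN^i[V](x):=-\rho V^i(x)+f^i(x)+H^i(x^i,V^i(\cdot,x^{-i}))+\sum_{j\ne i}\cL^j_{\alpha^j[V](x)}V^i(x).
$$
By dynamic programming, the MPE are exactly the profiles $\alpha[V(t)]$ for which $V$ is a bounded solution of the \emph{Nash system}
\begin{equation}
-\partial_tV(t)=\cN[V(t)],\quad 0\le t<T,\qquad V(T)=0\ \text{ if }T<\infty.
\label{eq:nash}
\end{equation}
When the MPE is unique, we write $V^\star:=V(0)$ and $\alpha^\star:=\alpha[V^\star]$. The task is to approximate $\alpha^\star(x)$ and $V^\star(x)$ at a given state $x$.

\subsection{Algorithm}
\label{ss:algo}

Fix a time step $h>0$, a perturbation probability $\delta\in(0,1/|\cS|]$, and a sample size $R$. The routine $\Val(n,k,x)$ returns one table $\widehat w^i:\cS\to\R$ for each agent. It estimates that agent's value as a function of its own state when the rivals are at $x^{-i}$ and time $kh$ remains. At depth $n=0$ all tables are zero. For $n\ge1$, the routine performs Steps~1 and~2 independently $R$ times, and then Step~3.

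\paragraph{Step 1. Perturb all states.}
The agents draw independent marks $\Delta^i$. The mark equals each $y\in\cS$ with probability $\delta$ and is blank otherwise. Set $X^i_0:=x^i$ if it is blank and $X^i_0:=\Delta^i$ if not.

\paragraph{Step 2. Simulate one play.}
For $l=0,\ldots,k-1$, call $\Val(n-1,k-l,X_{lh})$ with fresh randomness, and let $\widetilde w_l$ be the result. Agent $i$ holds the action $A^i_l:=\sa^i(X^i_{lh},\widetilde w^i_l)$ during $[lh,(l+1)h)$, and the states move independently with the corresponding rates. The payoff of the play is
$$
G^i:=h\sum_{l=0}^{k-1}e^{-\rho lh}\big[f^i(X_{lh})-c^i(X^i_{lh},A^i_l)\big].
$$

\paragraph{Step 3. Form the estimates.}
With $\iota$ indexing the repetitions, return
\begin{equation}
\widehat w^i(y):=\frac1{R\delta}\sum_{\iota=1}^RG^i_\iota\,\one_{\{\Delta^i_\iota=y\}},\qquad y\in\cS.
\label{eq:estimate}
\end{equation}
The algorithm makes one call $\Val(n,k_\star,x)$ and outputs $\widehat V^i:=\widehat w^i(x^i)$ and $\widehat\alpha^i:=\sa^i(x^i,\widehat w^i)$.

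\medskip
\noindent\emph{Information structure:}
The agents share the schedule of the simulation. Beyond that, agent $i$ uses only $q^i$, $c^i$, its own states and marks, and its own realized profits. It never reads the state, action, or payoff of a rival.

\begin{Thm*}[Main result, informal]
There is an explicit $T_\star\in(0,\infty]$, which is infinite exactly when $8\sigma\le\mu\rho^2$. If $T<T_\star$ or $T_\star=\infty$, the algorithm reaches any accuracy with a number of profit evaluations independent of $N$. If $T>T_\star$, no algorithm reaches a certain fixed accuracy with a number polynomial in $N$.
\end{Thm*}
The two halves are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\paragraph{Organization.}
The assumptions and results are in Section~\ref{sec:results}. Section~\ref{sec:example} presents the adoption games in which hardness occurs, and Section~\ref{sec:prelim} contains the Riccati estimate. Uniqueness, the upper bound, and the lower bound are proved in Sections~\ref{sec:mpe}, \ref{sec:upper}, and~\ref{sec:lower}.

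\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum over all states and agents involved. For $w:\cS\to\R$, set $\osc w:=\max w-\min w$. For $W:\cX\to\R$, the influence of agent $k$ is
$$
\osc_kW:=\max\{W(x)-W(\bar x):x^{-k}=\bar x^{-k}\}.
$$
Changing one coordinate at a time gives $|W(x)-W(\bar x)|\le\sum_k(\osc_kW)\,\one_{\{x^k\ne\bar x^k\}}$ for all $x,\bar x$.

\section{Assumptions and results}
\label{sec:results}

We fix $\cS,d,\rho,T$ and positive constants $\mu$, $\sigma$, and $C_0\ge\sigma$, and call these the \emph{parameters}. The letters $C,c$ denote positive constants that depend only on the parameters and may differ between occurrences. They never depend on $N$.

\subsection{Assumptions on the game}

\begin{Asm}[Rates and costs]
\label{asm:rates}
For every $i$ and $z$, the cost $c^i(z,\cdot)$ is continuous and $\mu$-strongly convex. For all $u\in\cU^i$,
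$$
\sum_{y\ne z}\|B^i(y\mid z)\|\le1,\qquad
\sum_{y\ne z}q^i(y\mid z,u)\le C_0,\qquad |c^i(z,u)|\le C_0,\qquad\|u\|\le C_0.
$$
\end{Asm}

The first inequality only fixes the unit in which actions are measured.

\begin{Asm}[Profits]
\label{asm:profits}
For every $i$, we have $|f^i|\le C_0$ and $\sum_{k\ne i}\osc_kf^i\le\sigma$.
\end{Asm}

This allows a few strong rivals, many weak ones, or both. Let $\fm$ solve the Riccati equation
\begin{equation}
\dot\fm=\frac2\mu\,\fm^2-\rho\,\fm+\sigma,\qquad\fm(0)=0,
\label{eq:riccati}
\end{equation}
and let $T_\star$ be its blow-up time. The function $\fm$ is increasing. If $8\sigma\le\mu\rho^2$, the right-hand side is nonpositive at $\mu\rho/4$, so $\fm\le\mu\rho/4$ and $T_\star=\infty$. Otherwise, separation of variables gives
\begin{equation}
T_\star=T_\star(\rho,\sigma)=\frac1\omega\Big(\frac\pi2+\arctan\frac{\rho}{2\omega}\Big),\qquad
\omega:=\sqrt{\frac{2\sigma}\mu-\frac{\rho^2}4}.
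\label{eq:Tstar}
\end{equation}
We call the parameters \emph{subcritical} if $T<T_\star$ or $T_\star=\infty$, and \emph{supercritical} if $T>T_\star$. For $T=\infty$ these two cases are exhaustive.

\begin{Ex}[Quality ladder]
Each firm climbs a finite quality ladder at a rate $u\in[0,1]$, pays $\mu u^2/2$, and slips one step at a fixed rate. With $g:\cS\to[0,1]$ and weights $w_{ij}\ge0$ satisfying $\sum_{j\ne i}w_{ij}\le1$, let
$$
f^i(x)=\frac{\Pi\,g(x^i)}{1+g(x^i)+\sum_{j\ne i}w_{ij}\,g(x^j)}.
$$
Then $\osc_kf^i\le\Pi w_{ik}/4$ for $k\ne i$. The infinite-horizon game is subcritical on every such network when $2\Pi\le\mu\rho^2$.
\end{Ex}

\subsection{Model of computation}

The rates, costs, and action sets are known. The profits, which are the only data indexed by joint states, are accessed by \emph{queries}: a query at $x$ returns $(f^i(x))_{i\in[N]}$. In an oligopoly model this amounts to solving the static market at one state. A \emph{local operation} is an arithmetic operation, an evaluation of one $\sa^i$ or $c^i$, the draw of one mark, or the simulation of one agent's state for one time step under a fixed action.

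\subsection{Main results}

Assumptions~\ref{asm:rates} and~\ref{asm:profits} are in force throughout.

\begin{Thm}[Existence and uniqueness of MPE]
\label{thm:mpe}
If $T<\infty$, there is a unique MPE. If $T=\infty$ and $8\sigma\le\mu\rho^2$, there is a unique MPE for every $N$, and it is stationary.
\end{Thm}

The first assertion is the standard ODE argument of \cite{GMS}.

\begin{Thm}[Below the threshold]
\label{thm:upper}
Let the parameters be subcritical and $\eps\in(0,1/2]$. There are $h,\delta,R,n,k_\star$, depending only on the parameters and $\eps$, such that for every $N$, every game, and every $x\in\cX$,
$$
\max_{i\in[N]}\ \E\big[\,|\widehat V^i-V^{i,\star}(x)|+\|\widehat\alpha^i-\alpha^{i,\star}(x)\|\,\big]\le\eps.
$$
The algorithm uses at most $e^{C\log^2(1/\eps)}$ queries and $Ne^{C\log^2(1/\eps)}$ local operations.
\end{Thm}

By Markov's inequality, each agent's error is at most $3\eps$ with probability at least $2/3$. The next theorem rules out such a guarantee on the other side of the threshold.

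\begin{Thm}[Above the threshold]
\label{thm:lower}
Let the parameters be supercritical, with $\cS=\{0,1\}$ and $d=1$. There are $\eps_\star,c>0$ such that the following hold, even for games with a unique MPE.
\begin{enumerate}[(i)]
\item For all large $N$, a randomized algorithm that, for every game, agent $i$, and state $x$, returns $\alpha^{i,\star}(x)$ within $\eps_\star$ with probability at least $2/3$ makes at least $2^{N^c}$ queries in the worst case.
\item Computing $\alpha^{i,\star}(x)$ within $\eps_\star$ is NP-hard, even when the costs are quadratic and the profits are explicitly given polynomials of degree at most two.
\end{enumerate}
Both statements also hold with $V^{i,\star}(x)$ in place of $\alpha^{i,\star}(x)$.
\end{Thm}

\begin{Rmk}
The lower bound is a worst-case statement about the equilibrium actions and values. It does not address the weaker goal of finding some profile from which deviations gain little. We do not determine the behavior at the single finite horizon $T=T_\star$, the best exponent $c$, or whether the upper bound can be made polynomial in $1/\eps$.
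\end{Rmk}

\section{Illustrative example}
\label{sec:example}

In an \emph{adoption game}, agents decide how hard to work toward an irreversible change, such as installing a technology whose worth depends on who else has it.

\paragraph{State and actions.}
We take $\cS=\{0,1\}$, $\cU^i=[0,\bar a]$, and $c^i(z,u)=\mu u^2/2$, where $\bar a>0$ and $\max\{\bar a,\mu\bar a^2/2\}\le C_0$. Set $\bar\rho:=\rho+\bar a$.

\paragraph{Transitions.}
State $1$ is absorbing. The first $p$ agents are \emph{inputs}: they jump from $0$ to $1$ at a fixed rate $r\le C_0$. The remaining agents are \emph{adopters}, and jump from $0$ to $1$ at the rate $u$ they choose.

\paragraph{Profits.}
Inputs earn nothing. Adopter $i$ earns
$$
f^i(x)=\sigma\,(2x^i-1)\,Y^i(x),
$$
where its \emph{signal} $Y^i$ depends only on $x^1,\ldots,x^{i-1}$ and satisfies $|Y^i|\le1$ and $\sum_k\osc_kY^i\le1$. Thus Assumptions~\ref{asm:rates} and~\ref{asm:profits} hold. If the signals are affine, the profits have degree at most two. A \emph{layer} is a block of consecutive adopters with the same signal. A single adopter is a layer.

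\begin{Prop}[Equilibrium of an adoption game]
\label{prop:adoption}
For every $T\le\infty$, an adoption game has a unique MPE, and no agent's feedback depends on later agents. In state $0$, adopter $i$ jumps at the rate $\gamma^i:=\min\{\bar a,(D^i)^+/\mu\}$, where
\begin{equation}
D^i(t,x)=2\sigma\,\E_{t,x}\int_t^T\Gamma_s\,Y^i(X_s)\,\d s
\qquad\text{for a process with}\qquad
e^{-\bar\rho(s-t)}\le\Gamma_s\le e^{-\rho(s-t)}.
\label{eq:gain}
\end{equation}
The members of a layer have the same rate $\gamma$, a function of time and of the agents before the layer. Given the path of those agents, the members in state $0$ jump independently with hazard $\gamma(s,X_s)$.
\end{Prop}

\begin{proof}
The actions of inputs have no effect, so they are zero. Suppose that the feedback of every $j<i$ is uniquely determined and depends only on $(t,x^1,\ldots,x^j)$. Let $Y^i$ depend on the first $i'<i$ coordinates. These form a Markov chain that no later agent can affect. Agent $i$ therefore faces a control problem with state $(x^1,\ldots,x^{i'},x^i)$, which determines its value and, by strict convexity, its feedback. Induction gives existence and uniqueness. The members of a layer face the same problem, and their jumps can be generated by independent exponential clocks. This proves the last two assertions.

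Let $D^i:=V^i|_{x^i=1}-V^i|_{x^i=0}$. The Hamiltonian is zero at $x^i=1$. At $x^i=0$ it is $\max_{u\in[0,\bar a]}(uD^i-\mu u^2/2)$. This maximum is attained at $\gamma^i$ and equals $\chi D^i$ for some $\chi(t,x)\in[0,\bar a]$. Subtracting the two dynamic programming equations gives
$$
-\partial_tD^i=-(\rho+\chi)D^i+2\sigma Y^i+\sum_{j\le i'}\cL^j_{\alpha^j}D^i.
$$
Either $D^i(T)=0$, or $T=\infty$, $\rho>0$, and $D^i$ is bounded. In both cases the Feynman--Kac formula gives \eqref{eq:gain} with $\Gamma_s=\exp(-\int_t^s(\rho+\chi(v,X_v))\,\d v)$.
\end{proof}

\begin{Rmk}
\label{rmk:quiet}
By \eqref{eq:gain} and the Markov property, an adopter whose signal is almost surely nonpositive along the whole equilibrium path takes the action zero on that path.
\end{Rmk}

\section{Preliminaries}
\label{sec:prelim}

The first lemma is a form of the selector estimate in \cite{HS}, stated for one agent at a time.

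\begin{Lem}[One-step best responses]
\label{lem:selector}
Let $w,w':\cS\to\R$ and $z\in\cS$. For all $u,u'\in\cU^i$,
\begin{equation}
|\cL^i_uw(z)-\cL^i_{u'}w(z)|\le\|u-u'\|\osc w.
\label{eq:generator}
\end{equation}
If $u=\sa^i(z,w)$ and $u'=\sa^i(z,w')$, then
\begin{align}
\|u-u'\|&\le\frac2\mu\|w-w'\|_\infty,
\label{eq:selector}\\
0\le H^i(z,w)-\big[\cL^i_{u'}w(z)-c^i(z,u')\big]&\le4C_0\|w-w'\|_\infty.
\label{eq:loss}
\end{align}
\end{Lem}

The proof is in Appendix~\ref{app:selector}. We will also use the following elementary fact. A maximum of finitely many locally Lipschitz functions of time is locally Lipschitz, and at almost every time its derivative equals that of each function attaining the maximum.

By Lemma~\ref{lem:selector}, $\cN$ is locally Lipschitz. Let $V_\tau$ solve
\begin{equation}
\dot V_\tau=\cN[V_\tau],\qquad V_0=0,
\label{eq:forward}
\end{equation}
and put $\alpha_\tau:=\alpha[V_\tau]$. Here $\tau$ is the remaining time. All generator terms are nonpositive at a maximum of $V^i_\tau$ and nonnegative at a minimum. Hence $\frac{\d}{\d\tau}\|V_\tau\|_\infty\le-\rho\|V_\tau\|_\infty+2C_0$ almost everywhere. The solution is therefore global, and
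\begin{equation}
\|V_\tau\|_\infty\le M:=2C_0\int_0^Te^{-\rho s}\,\d s,\qquad\tau\le T.
\label{eq:bounded}
\end{equation}

\begin{Prop}[Total influence]
\label{prop:influence}
For every $\tau<T_\star$ and every $i$, we have $\sum_{k\ne i}\osc_kV^i_\tau\le\fm(\tau)$.
\end{Prop}

\begin{proof}
For $k\ne i$, write $m_{ik}(\tau):=\osc_kV^i_\tau$. Fix $\tau$, drop it from the notation, and choose $x,\bar x$ with $x^{-k}=\bar x^{-k}$ and $V^i(x)-V^i(\bar x)=m_{ik}$. We compare $\cN^i[V](x)$ with $\cN^i[V](\bar x)$ term by term.

For $j\ne k$ we have $x^j=\bar x^j$. By maximality of the pair, for every $u\in\cU^j$,
\begin{equation}
\cL^j_uV^i(x)-\cL^j_uV^i(\bar x)=\sum_{y\ne x^j}q^j(y\mid x^j,u)\big[V^i(y,x^{-j})-V^i(y,\bar x^{-j})-m_{ik}\big]\le0.
\label{eq:same-action}
\end{equation}
With $j=i$, this shows that the Hamiltonian at $x$ is at most the Hamiltonian at $\bar x$.

Next, $x^k$ maximizes and $\bar x^k$ minimizes $V^i(\cdot,x^{-k})$. Thus $\cL^k_uV^i(x)\le0\le\cL^k_{u'}V^i(\bar x)$ for all $u,u'$, and the contribution of agent $k$ is nonpositive.

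Finally, let $j\ne i,k$. The tables $V^j(\cdot,x^{-j})$ and $V^j(\cdot,\bar x^{-j})$ differ by at most $m_{jk}$. By \eqref{eq:same-action}, \eqref{eq:generator}, and \eqref{eq:selector},
$$
\cL^j_{\alpha^j(x)}V^i(x)-\cL^j_{\alpha^j(\bar x)}V^i(\bar x)\le m_{ij}\,\|\alpha^j(x)-\alpha^j(\bar x)\|\le\frac2\mu\,m_{ij}\,m_{jk}.
$$
Collecting the terms, we obtain for almost every $\tau$
$$
\dot m_{ik}\le-\rho\,m_{ik}+\osc_kf^i+\frac2\mu\sum_{j\ne i,k}m_{ij}\,m_{jk}.
$$
Let $m:=\max_i\sum_{k\ne i}m_{ik}$. Summing over $k\ne i$ for a maximizing $i$ gives $\dot m\le\frac2\mu m^2-\rho m+\sigma$ almost everywhere. Since $m(0)=0$, comparison with \eqref{eq:riccati} yields $m\le\fm$.
\end{proof}

\section{Existence and uniqueness of the MPE}
\label{sec:mpe}

\begin{proof}[Proof of Theorem~\ref{thm:mpe}]
If $T<\infty$, the unique solution of \eqref{eq:nash} is $V(t)=V_{T-t}$.

Let $T=\infty$ and $8\sigma\le\mu\rho^2$, so that $\fm\le\mu\rho/4$. Let $W_\tau$ solve $\dot W_\tau=\cN[W_\tau]$ with any initial condition, and set $E(\tau):=\|W_\tau-V_\tau\|_\infty$. Suppose that $W^i_\tau(x)-V^i_\tau(x)=E(\tau)$. Then $\cL^j_u(W^i-V^i)(x)\le0$ for all $j,u$. In particular, the difference of the Hamiltonians is nonpositive. For $j\ne i$, Lemma~\ref{lem:selector} gives, at $x$,
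$$
\cL^j_{\alpha^j[W]}W^i-\cL^j_{\alpha^j[V]}V^i
=\cL^j_{\alpha^j[W]}(W^i-V^i)+\big(\cL^j_{\alpha^j[W]}-\cL^j_{\alpha^j[V]}\big)V^i\le\frac2\mu\,E\,\osc_jV^i.
$$
Only the influences of $V$ appear here, so no estimate on $W$ is needed. The same decomposition treats a point where the difference equals $-E(\tau)$. By Proposition~\ref{prop:influence}, $\dot E\le(-\rho+2\fm/\mu)E\le-\rho E/2$ almost everywhere. Therefore
\begin{equation}
\|W_\tau-V_\tau\|_\infty\le e^{-\rho\tau/2}\|W_0\|_\infty.
\label{eq:contraction}
\end{equation}
Taking $W_\tau=V_{\tau+s}$ shows that $V_\tau$ has a limit $V^\star$, with
\begin{equation}
\|V_\tau-V^\star\|_\infty\le Me^{-\rho\tau/2}.
\label{eq:truncation}
\end{equation}
Passing to the limit in $V_{\tau+1}-V_\tau=\int_\tau^{\tau+1}\cN[V_s]\,\d s$ gives $\cN[V^\star]=0$, so $V^\star$ defines a stationary MPE. If $\widetilde V$ is any bounded solution of \eqref{eq:nash}, apply \eqref{eq:contraction} to $W_\tau=\widetilde V(t+s-\tau)$ at $\tau=s$. Letting $s\to\infty$ gives $\widetilde V(t)=V^\star$.
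\end{proof}

\section{Proof of the upper bound}
\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to prove an error bound $C\eps$. Set $\overline T:=T$ if $T<\infty$ and $\overline T:=(2/\rho)\log(1/\eps)$ otherwise. By \eqref{eq:truncation}, in both cases $\|V_{\overline T}-V^\star\|_\infty\le M\eps$. We take $h=\overline T/k_\star\le1$. For $1\le k\le k_\star$, define
$$
e_n(k):=\max_{x\in\cX}\max_{i\in[N]}\E\big\|\widehat w^i-V^i_{kh}(\cdot,x^{-i})\big\|_\infty,
\qquad\widehat w=\Val(n,k,x).
$$
The maximum over agents is outside the expectation, which avoids a union bound. Clearly $e_0(k)\le M$.

\paragraph{Step 1: Uniform bounds.}
Subcriticality gives $\fm(\overline T)\le C$. By \eqref{eq:bounded} and Proposition~\ref{prop:influence}, for $\tau\le\overline T$,
\begin{equation}
\|V_\tau\|_\infty\le C,\qquad\sum_{j=1}^N\osc_jV^i_\tau\le C,\qquad\|\dot V_\tau\|_\infty\le C.
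\label{eq:uniform}
\end{equation}
The last bound follows from the first two and \eqref{eq:forward}, because $|\cL^j_uV^i_\tau|\le C_0\osc_jV^i_\tau$. Also, $|G^i|\le M+2C_0h\le C$.

\paragraph{Step 2: Policy error.}
Consider one play in a call $\Val(n,k,x)$ with $n\ge1$. Put $\tau:=kh$, and let $\E_\Delta$ denote expectation given the marks of this play. For $t\in[lh,(l+1)h)$, write $A_t:=A_l$ and $w^j_t:=V^j_{\tau-t}(\cdot,X^{-j}_t)$. Each agent jumps during this interval with conditional probability at most $C_0h$. Hence \eqref{eq:uniform} gives $\E_\Delta\|w^j_t-w^j_{lh}\|_\infty\le Ch$. Since the recursive call uses fresh randomness,
$$
\E_\Delta\|\widetilde w^j_l-w^j_t\|_\infty\le e_{n-1}(k-l)+Ch.
$$
Define the loss
$$
\Lambda^j_t:=H^j(X^j_t,w^j_t)-\cL^j_{A^j_t}w^j_t(X^j_t)+c^j(X^j_t,A^j_t)\ge0.
$$
On the event $\{X^j_t=X^j_{lh}\}$, we have $A^j_t=\sa^j(X^j_t,\widetilde w^j_l)$, so \eqref{eq:selector} and \eqref{eq:loss} apply. The complement has probability at most $C_0h$, and there the actions and the loss are bounded by $C$. Thus, for every $j$,
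\begin{equation}
\E_\Delta\big[\|A^j_t-\alpha^j_{\tau-t}(X_t)\|+\Lambda^j_t\big]\le C\big(e_{n-1}(k-l)+h\big).
\label{eq:policy-error}
\end{equation}

\paragraph{Step 3: Value error.}
Apply Dynkin's formula to $e^{-\rho t}V^i_{\tau-t}(X_t)$ on $[0,\tau]$ and use \eqref{eq:forward}. This gives
\begin{align*}
&\E_\Delta\int_0^\tau e^{-\rho t}\big[f^i(X_t)-c^i(X^i_t,A^i_t)\big]\,\d t-V^i_\tau(X_0)\\
&\qquad=\E_\Delta\int_0^\tau e^{-\rho t}\Big[-\Lambda^i_t+\sum_{j\ne i}\big(\cL^j_{A^j_t}-\cL^j_{\alpha^j_{\tau-t}(X_t)}\big)V^i_{\tau-t}(X_t)\Big]\,\d t.
\end{align*}
By \eqref{eq:generator}, the $j$-th summand is at most $\|A^j_t-\alpha^j_{\tau-t}(X_t)\|\osc_jV^i_{\tau-t}$ in absolute value. The weights $\osc_jV^i_{\tau-t}$ are deterministic and have a bounded sum, so we can apply \eqref{eq:policy-error} term by term.

In the integrand on the left, replacing $t$ by the preceding grid point changes the expectation by at most $Ch$, because $\sum_j\osc_jf^i\le\sigma+2C_0$. This replacement turns the integral into $G^i$. We conclude that
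\begin{equation}
\big|\E_\Delta G^i-V^i_\tau(X_0)\big|\le Ch\sum_{l=1}^ke_{n-1}(l)+C\overline Th.
\label{eq:value-error}
\end{equation}

\paragraph{Step 4: Perturbation error.}
The estimate \eqref{eq:estimate} has mean $\E[G^i\mid\Delta^i=y]$ and variance at most $C/(R\delta)$. Given $\Delta^i=y$, each rival $j$ has $X^j_0\ne x^j$ with probability at most $|\cS|\delta$. By \eqref{eq:uniform},
$$
\big|\E[V^i_\tau(X_0)\mid\Delta^i=y]-V^i_\tau(y,x^{-i})\big|\le C\delta.
$$
Combining these facts with \eqref{eq:value-error} and summing over $y\in\cS$, we find a constant $C_1$ with
\begin{equation}
e_n(k)\le\zeta+C_1h\sum_{l=1}^ke_{n-1}(l),\qquad
\zeta:=C_1\big(\delta+(R\delta)^{-1/2}+\overline Th\big).
\label{eq:recursion}
\end{equation}

\paragraph{Step 5: Conclusion.}
Put $\theta:=4C_1$ and $E_n:=\max_ke^{-\theta kh}e_n(k)$. If $\theta h\le1$, then $C_1h/(1-e^{-\theta h})\le1/2$, and \eqref{eq:recursion} gives $E_n\le\zeta+E_{n-1}/2$. Hence
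$$
e_n(k_\star)\le e^{\theta\overline T}\big(2\zeta+2^{-n}M\big).
$$
For a large constant $C_2$, choose
$$
\delta:=\eps^{C_2},\qquad k_\star:=\lceil\overline T/\delta\rceil,\qquad R:=\lceil\delta^{-3}\rceil,\qquad n:=\lceil\log_2(1/\delta)\rceil.
$$
Then $h\le\delta\le\min\{1/|\cS|,1/\theta\}$. Since $\overline T\le C\log(1/\eps)$, we also have $e_n(k_\star)\le Ce^{\theta\overline T}(1+\overline T)\delta\le\eps$. Together with $\|V_{\overline T}-V^\star\|_\infty\le M\eps$ and \eqref{eq:selector}, this proves the error bound.

A call at positive depth makes at most $Rk_\star$ queries and as many recursive calls, and performs at most $CN$ local operations for each. The total number of queries is at most $(2Rk_\star)^n\le e^{C\log^2(1/\eps)}$.
\end{proof}

\section{Proof of the lower bound}
\label{sec:lower}

Let $T>T_\star$. We build adoption games in two stages. A sequence of large layers turns a single adoption into an incentive of order one. A chain of these amplifiers then doubles a very small adoption rate at every link.

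The function \eqref{eq:Tstar} is continuous. We can therefore fix rational numbers $\bar a>0$ and $\lambda>1$, with $\bar a$ as small as Section~\ref{sec:example} requires, and a time $t_0>0$, such that
$$
T_1:=T_\star(\bar\rho,\sigma/\lambda^2)\qquad\text{satisfies}\qquad t_0+T_1<T.
$$
Put $\nu:=2\sigma/(\mu\lambda^2)$. Let $\phi(s)$ be the multiple of $e^{\bar\rho s/2}\sin\big(s\sqrt{\nu-\bar\rho^2/4}\big)$ with $\phi(T_1)=1$. By \eqref{eq:Tstar}, $\phi'>0$ on $[0,T_1)$ and $\phi'(T_1)=0$. Moreover, $\phi(0)=0$ and $\phi''=\bar\rho\phi'-\nu\phi$. Integrating $(e^{-\bar\rho s}\phi')'=-\nu e^{-\bar\rho s}\phi$ gives
\begin{equation}
\frac{2\sigma}\mu\int_s^{T_1}e^{-\bar\rho(v-s)}\phi(v)\,\d v=\lambda^2\phi'(s),\qquad0\le s\le T_1.
\label{eq:eigen}
\end{equation}
In view of \eqref{eq:gain}, a layer that expects a small signal of shape $\phi$ responds with an adoption curve of the same shape and a larger size. This is the only place where supercriticality is used. Fix a rational $\eta_\star\in(0,1/2]$ such that
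\begin{equation}
\lambda^2\eta_\star\max_{[0,T_1]}\phi'\le\bar a,\qquad
1-e^{-\lambda^2z}\ge\lambda z\quad\text{for }0\le z\le\eta_\star.
\label{eq:eta}
\end{equation}

An \emph{amplifier} consists of consecutive layers numbered $0,\ldots,k+1$. Layer $0$ has $K$ members, layers $1,\ldots,k$ have $W$ members each, and layer $k+1$ has any size. For $0\le j\le k$, the signal of layer $j+1$ is the fraction $Y_j(x)$ of layer $j$ in state $1$.

\begin{Lem}[Amplifier]
\label{lem:amplifier}
There is $c_1>0$ with the following property. For every integer $K\ge1/\eta_\star$, one can choose $k\le C\log K$ and $W\le K^C$ so that, in any adoption game containing the amplifier, the rate $\gamma$ of its last layer satisfies
$$
\gamma(t,x)\ge c_1\,\P_{t,x}\big(Y_0(X_{t_0})>0\big),\qquad t\le t_0,\ x\in\cX.
$$
\end{Lem}

\begin{proof}
Set $\eta_j:=\lambda^j/K$, and let $k$ be the largest integer with $\eta_k\le\eta_\star$. Then $\lambda\eta_k>\eta_\star$ and $k\le C\log K$. Start the game at time $t_0$ from any state with $Y_0>0$, and define
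$$
d_j:=\sup_{0\le s\le T_1}\E\big(\eta_j\phi(s)-Y_j(X_{t_0+s})\big)^+,\qquad0\le j\le k.
$$
Adoption is irreversible, so $Y_0$ stays at least $1/K$. As $\phi\le1$, we have $d_0=0$.

Let $j<k$, and let $D_s$ and $\gamma_s$ be the gain \eqref{eq:gain} and the rate of layer $j+1$ at $(t_0+s,X_{t_0+s})$. Its signal is nonnegative, so we may discard times after $t_0+T_1$ in \eqref{eq:gain}. By \eqref{eq:eigen},
$$
\frac{D_s}\mu\ge\lambda^2\eta_j\phi'(s)-\frac{2\sigma}\mu\,\E\Big[\int_s^{T_1}\big(\eta_j\phi(v)-Y_j(X_{t_0+v})\big)^+\,\d v\ \Big|\ X_{t_0+s}\Big].
$$
By \eqref{eq:eta}, the first term lies in $[0,\bar a]$. Consequently,
\begin{equation}
\E\big(\lambda^2\eta_j\phi'(s)-\gamma_s\big)^+\le\frac{2\sigma}\mu\,T_1d_j.
\label{eq:rate-deficit}
\end{equation}
Condition on the path of the agents before layer $j+1$. By Proposition~\ref{prop:adoption}, $Y_{j+1}(X_{t_0+s})$ is then an average of $W$ independent indicators, so its conditional variance is at most $1/W$. The map $z\mapsto1-e^{-z}$ is increasing and $1$-Lipschitz on $[0,\infty)$. By \eqref{eq:eta}, the conditional mean is therefore at least
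$$
1-\exp\Big(-\int_0^s\gamma_v\,\d v\Big)\ge\eta_{j+1}\phi(s)-\int_0^s\big(\lambda^2\eta_j\phi'(v)-\gamma_v\big)^+\,\d v.
$$
With \eqref{eq:rate-deficit}, this gives $d_{j+1}\le(2\sigma T_1^2/\mu)\,d_j+W^{-1/2}$. Hence
$$
d_k\le(1+2\sigma T_1^2/\mu)^k\,W^{-1/2}.
$$

Put $c_0:=\lambda\eta_\star\phi'(0)/2$, which is at most $\bar a$. Since $k\le C\log K$ and $K\ge2$, taking $W$ to be a large fixed power of $K$ ensures that $(2\sigma/\mu)T_1d_k\le c_0$. Using \eqref{eq:eigen} at $s=0$,
\begin{equation}
\frac{2\sigma}\mu\,\E\int_0^{T_1}e^{-\bar\rho v}\,Y_k(X_{t_0+v})\,\d v\ge\lambda^2\eta_k\phi'(0)-c_0\ge c_0.
\label{eq:amplified}
\end{equation}

Now start from any $(t,x)$ with $t\le t_0$. In \eqref{eq:gain} for the last layer, keep only the times in $[t_0,t_0+T_1]$ and condition on $X_{t_0}$. By \eqref{eq:amplified}, $D(t,x)/\mu\ge e^{-\bar\rho t_0}c_0\,\P_{t,x}(Y_0(X_{t_0})>0)$. The claim follows with $c_1:=e^{-\bar\rho t_0}c_0\le\bar a$.
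\end{proof}

Let $\zero$ be the state in which all agents are at $0$, and let $\cZ$ be the set of states in which all inputs are at $0$.

\begin{Prop}[Cascade]
\label{prop:cascade}
Consider an adoption game with $prt_0\le1/2$, a signal $Y\ge0$ depending on its agents, and an integer $L\ge2$. One can append at most $L^C$ adopters so that the following holds. The first appended layer has signal $Y$, all later signals are affine, and nothing else in the construction depends on $Y$. Let $i$ be the last agent and $\mathbf e$ the state in which only $i$ is at $1$.
\begin{enumerate}[(a)]
\item If $Y(X_s)=0$ for all $s$, almost surely under $\P_{0,\zero}$, then $\alpha^{i,\star}(\zero)=0$ and $V^{i,\star}(\mathbf e)=0$.
\item If $\E_{t,x}\int_t^{t+T_1}Y(X_s)\,\d s\ge2^{-L}$ for all $t\le t_0$ and $x\in\cZ$, then $\alpha^{i,\star}(\zero)\ge c_1/4$ and $V^{i,\star}(\mathbf e)\ge\mu c_1/8$.
\end{enumerate}
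\end{Prop}

\begin{proof}
Put $c_2:=\min\{c_1,2\sigma e^{-\bar\rho T_1}/\mu\}$ and $L':=L+\lceil\log_2(c_1/c_2)\rceil$. Let $K$ be a fixed integer multiple of $L$ with $K\ge\max\{1/\eta_\star,\,8L'/(c_1t_0)\}$. Append layers of size $K$, called groups $0,\ldots,L'$. Group $0$ has signal $Y$. Between groups $g$ and $g+1$, insert the middle layers of the amplifier of Lemma~\ref{lem:amplifier}, with these groups as its first and last layers. This adds at most $L^C$ agents and does not affect the original ones. Since state $1$ is absorbing,
\begin{equation}
V^{i,\star}(\mathbf e)=\sigma\,\E_{0,\zero}\int_0^Te^{-\rho s}\,Y^i(X_s)\,\d s\ge\frac12D^i(0,\zero)\ge\frac\mu2\,\alpha^{i,\star}(\zero)\ge0.
\label{eq:last-value}
\end{equation}

In case (a), apply Remark~\ref{rmk:quiet} to each appended layer in turn. All their signals vanish along the path from $(0,\zero)$, and \eqref{eq:last-value} gives the claim.

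In case (b), let $\gamma_g$ be the rate of group $g$, and set
$$
t_g:=t_0(1-g/L'),\qquad\beta_g:=\inf\{\gamma_g(t,x):t\le t_g,\ x\in\cZ\}.
$$
The hypothesis and \eqref{eq:gain} give $\beta_0\ge c_22^{-L}$. Start from $t\le t_{g+1}$ and $x\in\cZ$. With probability at least $1/2$, no input jumps before $t_0$. This event is determined by the path of the agents before group $g$. On it, the hazard of group $g$ is at least $\beta_g$ throughout $[t_{g+1},t_g]$. Thus some member of group $g$ is in state $1$ at time $t_0$ with probability at least
$$
\frac12\big(1-e^{-K\beta_gt_0/L'}\big)\ge\frac14\min\{1,K\beta_gt_0/L'\}.
$$
Lemma~\ref{lem:amplifier} and the choice of $K$ yield
$$
\beta_{g+1}\ge\min\{c_1/4,\ 2\beta_g\}.
$$
As $2^{L'}\beta_0\ge c_1$, we obtain $\beta_{L'}\ge c_1/4$. Since $t_{L'}=0$ and $\zero\in\cZ$, this bounds the action. The bound on the value follows from \eqref{eq:last-value}.
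\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\eps_\star:=c_1\min\{1,\mu\}/20$. An approximation of either $\alpha^{i,\star}(\zero)$ or $V^{i,\star}(\mathbf e)$ within $\eps_\star$ distinguishes the two cases of Proposition~\ref{prop:cascade}. All games below have a unique MPE by Proposition~\ref{prop:adoption}. Define
$$
I(\tau):=\int_0^\tau e^{-(\bar\rho+2)s}\,\d s,\qquad
\Theta:=\sup_{0<\tau\le T}\frac1{I(\tau)}\int_0^\tau se^{-\rho s}\,\d s<\infty,
$$
and fix a positive rational $r_0\le\min\{1,\,C_0,\,1/(2t_0),\,1/(8\Theta)\}$.

\paragraph{Step 1: Queries.}
Take $p\ge2$ inputs with $r=r_0/p$. For $\xi\in\{0,1\}^p$, consider the signal
$$
Y_\xi(x):=\frac1p\,\one_{\{(x^1,\ldots,x^p)=\xi\}}.
$$
Start in $\cZ$ at time $t$. At any time in $[t+T_1/2,t+T_1]$, each input is in either given state with probability at least $c/p$. By independence, hypothesis (b) holds for every $Y_\xi$ with a common $L\le Cp\log p$. Let $\mathcal G_\xi$ be the resulting game, and let $\mathcal G$ be the same game with the signal $Y=0$, which falls under (a). These games have at most $p^C$ agents and the same rates and costs. A query distinguishes $\mathcal G_\xi$ from $\mathcal G$ only if its first $p$ coordinates equal $\xi$.

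Run an algorithm with at most $Q$ queries on $\mathcal G$. For some $\xi$, it makes such a query with probability at most $Q2^{-p}$. The laws of its outputs on $\mathcal G$ and $\mathcal G_\xi$ then differ by at most $Q2^{-p}$ in total variation. Success with probability $2/3$ on both games requires $Q\ge2^p/3$. Given a large $N$, choose $p=\lfloor N^{1/C}\rfloor$ and append adopters with zero signal to reach $N$ agents. This proves (i).

\paragraph{Step 2: Encoding a graph.}
For (ii), we reduce from the NP-complete vertex cover problem \cite{Karp}. Given a graph with vertices $[p]$ and edges $\mathsf E$, and an integer $0\le b\le p$, it asks whether some set of at most $b$ vertices meets every edge. Put $Z:=p+(b+1)|\mathsf E|+1$. The vertices are the inputs, with $r:=r_0/(pZ)$. Add an adopter for each edge $e=\{v,v'\}$, and then a checking adopter $\circ$, with signals
$$
Y^e(x):=\frac{x^v+x^{v'}}2-\frac14,\qquad
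Y^\circ(x):=\frac1Z\Big[b+\frac12-\sum_{v=1}^px^v-(b+1)\sum_{e\in\mathsf E}(1-x^e)\Big].
$$
These are admissible affine signals. We apply Proposition~\ref{prop:cascade} with $Y(x):=x^\circ$.

Write $I=I(T-t)$. If both endpoints of $e$ are at $0$, they are still there after time $s$ with probability $e^{-2rs}$. If one of them is at $1$, then $Y^e\ge1/4$ from then on. Hence \eqref{eq:gain} gives
\begin{equation}
D^e\le2\sigma I\,(2r\Theta-\tfrac14)\le0\ \text{ in the first case},\qquad
D^e\ge\sigma I/2\ \text{ in the second}.
\label{eq:edge}
\end{equation}
If at most $b$ inputs and all edge agents are at $1$, then $Y^\circ\ge1/(2Z)$ until another input jumps. The total jump rate of the inputs is at most $pr\le1$, and always $Y^\circ\ge-1$. In such a state, therefore,
\begin{equation}
D^\circ\ge2\sigma I\Big(\frac1{2Z}-pr\Theta\Big)\ge\frac{\sigma I}{2Z}.
\label{eq:checker}
\end{equation}

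\paragraph{Step 3: No cover exists.}
Start from $(0,\zero)$. By \eqref{eq:edge}, an edge agent can jump only after one of its endpoints has done so. If all edge agents are at $1$, the inputs at $1$ thus form a cover. There are then more than $b$ of them, and $Y^\circ<0$. If some edge agent is at $0$, we again have $Y^\circ<0$. By Remark~\ref{rmk:quiet}, the checking agent never jumps, and case (a) applies.

\paragraph{Step 4: A cover exists.}
Fix a cover of size at most $b$. Start from $t\le t_0$ and $x\in\cZ$, and divide $[t,t+T_1]$ into four equal parts. Throughout this interval $I\ge I(T-t_0-T_1)>0$.

With probability at least $(cr)^p$, the inputs in the cover jump during the first part and no other input jumps before $t+T_1$. On this event, condition successively on the paths of earlier agents. By \eqref{eq:edge}, all edge agents are at $1$ by the end of the second part with conditional probability at least $c^{|\mathsf E|}$. By \eqref{eq:checker}, the checking agent is then at $1$ by the end of the third part with conditional probability at least $c/Z$. In that case $Y=1$ on the last part. Consequently,
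$$
\E_{t,x}\int_t^{t+T_1}Y(X_s)\,\d s\ge\frac{T_1}4\,(cr)^p\,c^{|\mathsf E|}\,\frac cZ.
$$
Thus (b) holds with $L=CZ^2$, for a large integer constant $C$.

This choice of $L$ does not depend on whether a cover exists. The final game has polynomially many agents. All of its signals are affine, with rational coefficients computable in polynomial time. This proves (ii).
\end{proof}

\appendix

\section{Proof of the one-step estimates}
\label{app:selector}

\begin{proof}[Proof of Lemma~\ref{lem:selector}]
We have
$$
\cL^i_uw(z)-\cL^i_{u'}w(z)=\sum_{y\ne z}\big(B^i(y\mid z)\cdot(u-u')\big)\,(w(y)-w(z)),
$$
so \eqref{eq:generator} follows from Assumption~\ref{asm:rates}. The function $F_w(u):=\cL^i_uw(z)-c^i(z,u)$ is $\mu$-strongly concave. If $u$ and $u'$ maximize $F_w$ and $F_{w'}$ over the convex set $\cU^i$, then each of $F_w(u)-F_w(u')$ and $F_{w'}(u')-F_{w'}(u)$ is at least $\frac\mu2\|u-u'\|^2$. By \eqref{eq:generator}, their sum satisfies
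$$
\mu\|u-u'\|^2\le(\cL^i_u-\cL^i_{u'})(w-w')(z)\le2\|u-u'\|\,\|w-w'\|_\infty.
$$
This proves \eqref{eq:selector}. The quantity in \eqref{eq:loss} is $F_w(u)-F_w(u')$, which is at most the same sum. Since $\|u-u'\|\le2C_0$, we obtain \eqref{eq:loss}.
\end{proof}

\end{document}
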